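# One Convex Prior Attains the Bayes Risk for Every Super Resolution Factor, Blur, and Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large fields of view in microscopy are affordable only at low resolution. Multi-resolution data fusion supplies the missing detail through a prior that is learned once from unpaired high-resolution patches and then combined with any sensor model. Convergence is assured when this prior is convex, but one expects to lose accuracy by requiring it to be convex and independent of the sensor.

In this paper, we prove that asymptotically nothing is lost. From a patch library we build an explicit, strongly convex, shift-invariant prior. For every bounded, stationary, totally ergodic specimen, its Plug-and-Play reconstruction approaches the minimum mean squared error as the patches, the library, and the field of view grow. The same priors achieve this for every super-resolution factor, every finitely supported point spread function, and every level of Gaussian noise. Noiseless data use the standard algorithm, and noisy data are first multiplied by a scalar gain.

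We also show that neither the gain nor total ergodicity can be dropped. In particular, there is a crystal on which every convex shift-invariant prior fails with the standard backprojector, while a mismatched backprojector recovers it to any accuracy.

*Index Terms:* Bayes Risk, Convex Regularization, Multi-Resolution Data Fusion, Optimal Transport, Plug-and-Play, Super Resolution

## I. Introduction

Many specimens in materials science have fine structure that is statistically homogeneous over a very large field of view (FoV). Scanning the whole FoV at high resolution (HR) is slow and largely redundant. Multi-Resolution Data Fusion (MDF) [1], [2] instead scans it at low resolution (LR) and acquires a few HR patches, which need not be aligned with the LR data. The patches define a denoiser, and Plug-and-Play (PnP) [3], [4] balances that denoiser against a model of the sensor.

The main attraction of this design is modularity. Reid et al. [1] use one denoiser at several interpolation factors without retraining. They also obtain smoother images by replacing the adjoint of the sensor with a bicubic interpolator, which they call Relaxed Adjoint Projection (RAP), and they interpret this mismatch as a change of prior.

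This leaves a basic question open. Can a denoiser that knows nothing about the sensor do as well as the best method designed for that sensor? If so, can it be the proximal map of a convex function, so that the equilibrium is unique and the algorithm converges?

Existing theory suggests not. The posterior mean can be written as a penalized least-squares estimate, but the penalty depends on the sensor and is generally nonconvex [5], [6]. For Gaussian measurement matrices, a broad class of convex penalties provably falls short of the Bayes risk [7].

In this paper, we show that for imaging sensors and large FoVs, the answer to both questions is yes. Our contributions are:

- A convex prior, built only from unpaired HR patches, whose denoiser is a library-based non-local means filter that uses all library patches equally often.
- A proof that this prior asymptotically attains the Bayes risk for every blur-and-subsample sensor, together with a finite-sample bound. No Markov, sparsity, or log-concavity assumption is made.
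- A proof that noisy data must in general be amplified for any firmly nonexpansive denoiser to be optimal.
- An example in which RAP achieves what no convex shift-invariant prior can achieve with the standard backprojector.

## II. Related Work & Problem Formulation

The dependence of the penalty in [5], [6] on the noise is taken up in [8], which asks whether one regularizer can reproduce posterior means at two noise levels. Convex regularizers were trained to approach Bayes-optimal denoising for particular signal models in [9]. Universal denoisers [10], [11] attain the Bayes risk for stationary sources, but they are constructed for a given memoryless channel. The patchwise posterior means in [12] likewise contain the forward operator.

The closest prior to ours is the Wasserstein patch prior of Hertrich, Houdard, and Redenbach [13], along with its entropic variants [14]. It matches the patch distribution of the reconstruction to that of an HR reference, and it is nonconvex. Convex relaxations of gray-value histogram priors appear in [15]. We combine distribution matching with maximum entropy on the mean [16], in which an image is the mean of a distribution and is charged for that distribution's relative entropy.

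Our analysis of noisy data builds on the link between entropic optimal transport and Gaussian deconvolution observed by Rigollet and Weed [17]. To our knowledge, no earlier result gives a convex, sensor-independent prior that attains the Bayes risk for general stationary images. Work on mismatched adjoints, such as [18], [19], establishes convergence and bounds the distance to the matched solution, whereas Section IV-B shows that a mismatch can be necessary.

### A. Specimen and Forward Model

We model the specimen as a stationary random field $X=(X_u)_{u\in\mathbb Z^2}$ with values in $[0,1]$. It is *totally ergodic* if it is ergodic under the shifts in $R\mathbb Z^2$ for every integer $R\ge1$. Every mixing field has this property.

A *sensor* consists of an integer factor $L\ge1$, a noise level $\sigma\ge0$, and a point spread function $a$ supported in $\{0,\dots,\ell-1\}^2$ and scaled so that $\sum_v|a_v|\le1$. It measures

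$$Y_u=\sum_v a_vX_{u+v}+\sigma G_u,\qquad u\in L\mathbb Z^2, \tag{1}$$

where $G$ is an i.i.d. standard Gaussian field on $\mathbb Z^2$, independent of $X$. The block averaging of [1] is the case $\ell=L$, $a_v=L^{-2}$. Deblurring and denoising have $L=1$.

The FoV is $\Omega=\{0,\dots,n-1\}^2$, with $N=n^2$ pixels and $L\mid n$. The data are $y=(Y_u)_{u\in\Omega\cap L\mathbb Z^2}$. The algorithm uses the matrix $A$ obtained from the sum in (1) with indices taken modulo $n$, so $\|A\|\le1$.

Our benchmark is the posterior mean $\bar x_u=\mathbb E[X_u\mid Y]$, which uses the true law of $X$ and the measurements on the whole plane. For any function $\hat x$ of $y$, with norms taken over $\Omega$,

$$\frac1N\mathbb E\|\hat x-X\|^2=\frac1N\mathbb E\|\bar x-X\|^2+\mathcal E,\qquad \mathcal E=\frac1N\mathbb E\|\hat x-\bar x\|^2. \tag{2}$$

The first term on the right is the Bayes risk, which no method can improve. We call $\mathcal E$ the *excess risk*.

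### B. PnP and MACE Formulation

Given a denoiser $H$, a backprojector $B$, a weight $\beta>0$, and a *gain* $g\ge1$, a PnP equilibrium is a solution of

$$x=H\big(x+\beta B(y-Ax/g)\big). \tag{3}$$

Standard PnP has $B=A^T$ and $g=1$, and RAP has $B\ne A^T$.

Suppose that $B=A^T$ and that $H$ is the proximal map of a closed proper convex function $h$. Then (3) says that $x$ minimizes

$$f(x)+h(x),\qquad f(x)=\frac{\beta}{2g}\|gy-Ax\|^2. \tag{4}$$

Thus the gain amounts to running the standard method on the data $gy$. Let $F$ be the proximal map of $f$. If (4) has a minimizer, then the Multi-Agent Consensus Equilibrium (MACE) iteration [1, Algorithm 1], with agents $F$ and $H$, equal weights, and Mann parameter in $(0,1)$, converges to a minimizer from any initial image [4].

## III. Balanced Libraries and Bayes Optimality

### A. The Balanced Library Prior

Fix a patch width $R$ dividing $n$, let $d=R^2$, and let $\xi_1,\dots,\xi_J\in[0,1]^d$ be a library of HR patches. We treat the library as fixed. For $s\in\Omega$, let $P_s$ extract the patch with corner $s$, with indices modulo $n$. For each $t\in\{0,\dots,R-1\}^2$, the patches with corners in $\Omega_t=\Omega\cap(t+R\mathbb Z^2)$ tile the FoV.

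We call nonnegative weights $w=(w_{sj})$ *balanced* if

$$\sum_jw_{sj}=1\ \text{ for all } s,\qquad \frac1{|\Omega_t|}\sum_{s\in\Omega_t}w_{sj}=\frac1J\ \text{ for all } t,j. \tag{5}$$

Each position then holds a mixture of library patches, and each tiling uses all of the patches equally. Averaging the overlapping mixtures gives an image $S(w)$, to which we attach an entropy cost $K(w)$:

$$S(w)=\frac1d\sum_{s}P_s^T\sum_jw_{sj}\xi_j,\qquad K(w)=\frac1d\sum_{s,j}w_{sj}\log(Jw_{sj}).$$

For $0<\tau\le1$, the *balanced library prior* is

$$h(x)=\frac\tau2\|x\|^2+\min\{K(w): w\text{ balanced},\ S(w)=x\}, \tag{6}$$

with $\min\emptyset=\infty$.

The balanced weights form a nonempty polytope, $K$ is continuous and strictly convex, and $S$ is linear. Hence $h$ is closed, proper, and strongly convex, with domain in $[0,1]^\Omega$. Cyclic shifts permute the tilings, so $h$ is shift-invariant. Its proximal map $H$ is therefore firmly nonexpansive [20] and commutes with shifts, and (4) has a unique minimizer $\hat x$. The sensor does not appear in (6).

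The optimality conditions for $x=H(v)$ give weights

$$w_{sj}\propto b_{tj}\exp\langle P_s(v-(1+\tau)x),\xi_j\rangle,\qquad s\in\Omega_t,$$

where the multipliers $b_{tj}$ enforce (5). In this sense, $H$ is a balanced version of the library-based non-local means filter of [2].

To see why balance helps, suppose that a library patch is observed as $v=C\xi_j+\text{noise}$. The posterior weight of patch $j$ is proportional to

$$\exp\big(\langle C^Tv,\xi_j\rangle/\sigma^2\big)\cdot\exp\big(-\|C\xi_j\|^2/2\sigma^2\big).$$

The first factor can be passed to the prior through the backprojection $C^Tv$. The second depends on the sensor and is quadratic in the patch. However, the posterior averaged over the data equals the prior, so over a large FoV the posterior weights are nearly balanced. The multipliers of (5) can therefore supply the second factor.

### B. Optimality for Every Sensor

Let $\nu$ be the law of an $R\times R$ patch of $X$, and let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Let $\nu_J$ be the empirical law of the library, and let $\pi_n$ be the empirical law of the patches of $(X,G)$ with corners in $\Omega_0$. Using the quadratic Wasserstein distance $W_2$, define

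$$\varepsilon=\frac{W_2(\nu_J,\nu)}{\sqrt d}+\Big(\frac{\mathbb E\,W_2^2(\pi_n,\nu\otimes\gamma)}{d}\Big)^{1/2}+\Big(\frac Rn\Big)^{1/2}. \tag{7}$$

This measures how representative the library and the FoV are. It does not involve the sensor.

Suppose that $X$ is totally ergodic, and that the library consists of independent patches or of the tiles of an independent square HR image. For fixed $R$, the first term in (7) tends to zero almost surely as $J\to\infty$, and the other two tend to zero as $n\to\infty$ (Lemma 5). So the hypothesis on $\varepsilon$ in our main theorem can always be met.

**Theorem 1.** *Let $X$ be stationary and totally ergodic. For $R=k!$, set $\tau=R^{-1/3}$, and take any library and FoV with $\varepsilon\le1/R$. Let $\hat x$ be the equilibrium of the prior (6) with the standard backprojector and*

$$(\beta,g)=(R^{1/3},1)\ \text{ if }\sigma=0,\qquad(\beta,g)=(\sigma^{-2},R)\ \text{ if }\sigma>0.$$

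*Then, for every sensor, $\mathcal E\to0$ as $k\to\infty$.*

The factorials serve only to make $R$ eventually divisible by each $L$. Given any finite set of sensors and any tolerance, a single denoiser is within that tolerance of the Bayes risk for all of them. No network trained for one of those sensors, with any amount of paired data, can improve on it by more than the tolerance.

Theorem 1 follows from a finite-sample comparison with an arbitrary patchwise method. Let $Y^t$ collect the measurements whose footprints $u+\{0,\dots,\ell-1\}^2$ lie inside the patch with corner $t$. Let $\bar x^t$ be the corresponding patch of $\bar x$. Take any $\Lambda$-Lipschitz maps $D_t$ from such measurement vectors to $[0,1]^d$, with $\Lambda\ge1$, and denote their average excess risk by

$$\alpha^2=\frac1{d^2}\sum_t\mathbb E\|D_t(Y^t)-\bar x^t\|^2. \tag{8}$$

These maps may depend on the sensor and on the law of $X$. The algorithm does not use them.

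**Theorem 2.** *Let $X$ be stationary, let $L\mid R$ and $\ell\le R$, and put $\delta=\varepsilon+\ell/R$. There is a constant $c$, depending only on $\sigma$, such that the minimizer of (4) with the prior (6) satisfies the following bounds.*

*(i) If $\sigma=0$, $g=1$, and $\beta\ge2$, then*
$$\mathcal E\le4\alpha+c\Big[\Lambda\Big(\frac{\log\beta}{\beta}\Big)^{1/4}+\frac{\beta\delta}{\tau}\Big].$$

*(ii) If $\sigma>0$, $g\ge1$, and $\beta=\sigma^{-2}$, then*
$$\mathcal E\le4\alpha+c\Big[\Lambda\sqrt\tau+\frac{\delta+1/g}{\tau}\Big].$$

### C. Speed-Up and Computational Cost

The acquisition speed-up defined in [1] is $N/(N/L^2+JR^2)$ in our notation. The library size needed in Theorem 1 does not depend on $n$. Hence one can approach the Bayes risk and the ideal speed-up $L^2$ at the same time.

One evaluation of $H$ is a linearly constrained convex program in $NJ$ variables. The library may have to be large. Dividing $[0,1]^d$ into $m^d$ equal cubes and matching mass within each cube gives

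$$\mathbb E\,W_2^2(\nu_J,\nu)/d\le m^{-2}+(m^d/J)^{1/2}$$

for independent patches. Thus $R^{O(R^2)}$ patches suffice with high probability for any specimen. Theorem 2 applies to a smaller library whenever it approximates $\nu$ well.

## IV. Necessity of Gain and Mismatch

### A. Noisy Data

The gain cannot be omitted from Theorem 1, even if the denoiser is tuned to the sensor.

**Theorem 3.** *Let the $X_u$ be independent fair bits, let $A=B$ be the identity, and suppose that $0<4\sigma^2g<1$. There is $c_0>0$, depending only on $\sigma$ and $g$, such that the equilibrium (3) has $\mathcal E\ge c_0$ for every $n$, every $\beta>0$, and every firmly nonexpansive $H$.*

### B. Crystals and Relaxed Adjoint Projection

By Theorem 1, a mismatched backprojector cannot improve the asymptotic risk on a totally ergodic specimen. A crystal whose period is commensurate with the LR grid is different, because one FoV shows it in only one position relative to that grid.

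**Theorem 4.** *Consider noiseless block averaging with $L\ge2$. There is a stationary, ergodic, periodic specimen with zero Bayes risk such that the following hold whenever $3L\mid n$.*

*(i) For every closed proper convex shift-invariant $h$, and all $\beta$ and $g$ for which (4) has a minimizer, the minimizer of least norm has $\mathcal E\ge1/(4608L)$.*

*(ii) Let $B=\Pi A^T$, where $\Pi$ is the ideal low-pass filter that keeps the frequencies in $(-\pi/L,\pi/L)^2$, and let $M=N/L^2$. There is a convex shift-invariant prior for which (3), with $g=1$ and any $\beta>512/M$, has a unique solution. Its error at every pixel is at most $256/(\beta M)$.*

Thus the modified prior that represents a mismatch in the sense of [1] cannot always be both convex and shift-invariant.

## V. Conclusion

We showed that one convex prior, learned from unpaired HR patches, is asymptotically Bayes optimal for every blur-and-subsample sensor with Gaussian noise. For totally ergodic specimens, modularity and guaranteed convergence are therefore compatible with optimal accuracy. A scalar gain is needed in noise, and some crystals require a mismatched backprojector if the prior is to remain convex and shift-invariant.

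These results describe what is achievable in the limit, and we have not tested the prior experimentally. Our general bound on the library size is exponential in the patch area, and convergence is not claimed to be uniform over sensors. The balance constraint also couples the whole FoV, so it relies on the library and the specimen having the same patch statistics.

## Appendix

We first collect standard facts and notation. Four lemmas then lead to Theorem 2, and a fifth gives Theorem 1. We finish with the proofs of Theorems 3 and 4.

**Proposition 1.**

*(a) If $Q=\mathcal N(m,\sigma^2\mathrm{Id})$ with $\sigma>0$, then $W_2^2(P,Q)\le2\sigma^2\,\mathrm{KL}(P\|Q)$ for every probability law $P$.*

*(b) The product of an ergodic $\mathbb Z^2$-action and a mixing one is ergodic. For an ergodic action, averages of an integrable function over growing squares converge to its mean almost surely and in $L^1$.*

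*(c) Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments. Optimal couplings can be chosen measurably in their marginals.*

*Proof.* See [21] for (a), [22] for (b), and [23, Chapters 5 and 6] for (c). ∎

**Notation.** Until the end of the proof of Theorem 2, we assume its hypotheses. Constants in $O(\cdot)$ depend only on $\sigma$.

Write $Z=(X,G)$. Draw $s$ uniformly from $\Omega$, independently of $Z$, and let $t$ be its residue modulo $R$. Let $X^s$, $G^s$, and $\bar x^s$ be the patches of the infinite fields with corner $s$. Define

$$U_t=\{v\in\{0,\dots,R-\ell\}^2:t+v\in L\mathbb Z^2\},\qquad (C_t\xi)_v=\sum_{v'}a_{v'}\xi_{v+v'}\quad(v\in U_t).$$

Then $\|C_t\|\le1$, and the measurements inside the patch are $Y^s=C_tX^s+\sigma G^s|_{U_t}$. Given $s$, the triple $(X^s,Y^s,\bar x^s)$ has the law of $(X^t,Y^t,\bar x^t)$, by stationarity and $L\mid R$.

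Let $y^s=(y_{s+v})_{v\in U_t}$, with indices modulo $n$. We have $y^s=Y^s$ and $P_s\bar x=\bar x^s$ unless the patch wraps around the border of $\Omega$. That event is independent of $Z$ and has probability at most $2R/n$.

For random images and data vectors, set $\langle x,x'\rangle_*=N^{-1}\mathbb E\langle x,x'\rangle$. For random patches and their measurement vectors, use $d^{-1}$ in place of $N^{-1}$. The corresponding norm is $\|\cdot\|_*$, so $\mathcal E=\|\hat x-\bar x\|_*^2$.

Since $\mathbb E\bar x_u^2$ is $L\mathbb Z^2$-periodic, $\|\bar x\|_*^2$ and $\|\bar x^t\|_*^2$ have a common value $e\le1$. Let $M_t(Y^t)=\mathbb E[X^t\mid Y^t,t]$. This also equals $\mathbb E[\bar x^t\mid Y^t,t]$, so

$$\|M_t(Y^t)\|_*^2\le e. \tag{9}$$

**Lemma 1.** *Let $z_s\in[-1,1]^d$, $s\in\Omega$, be functions of $Z$, and let $x=d^{-1}\sum_sP_s^Tz_s$. Then*

*(a) $\|x\|_*\le\|z_s\|_*$;*

*(b) $\langle y,Ax\rangle_*=\langle y^s,C_tz_s\rangle_*+O(\delta)$ and $\|y\|_*^2=\|y^s\|_*^2+O(\delta)$;*

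*(c) $\|Ax\|_*\le\|C_tz_s\|_*+O(\delta)$ and $\|y-Ax\|_*\le\|y^s-C_tz_s\|_*+O(\delta)$.*

*Proof.* Each pixel of $x$ is an average of $d$ patch entries, and each entry is used once. Jensen's inequality gives (a).

Let $\eta=1-(R-\ell+1)^2/d\le2\ell/R$. A measurement site $u$ can be written as $s+v$ modulo $n$, with $v\in U_t$, in exactly $(1-\eta)d$ ways. For each $v'$ in the support of $a$, these pairs $(s,v)$ account for all but $\eta d$ of the entries averaged in $x_{u+v'}$. Hence

$$(Ax)_u=\frac1d\sum_{s+v=u}(C_tz_s)_v+r_u,\qquad y_u=\frac1d\sum_{s+v=u}y^s_v+\eta y_u,$$

where $|r_u|\le\eta$. Multiplying each identity by $y_u$ and summing over $u$ gives (b), because $\|y\|_*^2\le1+\sigma^2$. Applying Jensen's inequality to the first identity, and to the difference of the two, gives (c). ∎

**Lemma 2.** *There is a random vector $V$ whose conditional law given $(Z,t)$ is the law of $Y^t$, and which satisfies $\|V-y^s\|_*=O(\varepsilon)$.*

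*Proof.* Given $(Z,t)$, the pair $(X^s,G^s)$ follows the empirical law of the patches with corners in $\Omega_t$. Couple it optimally to $(X',G')\sim\nu\otimes\gamma$, and put $V=C_tX'+\sigma G'|_{U_t}$.

By stationarity, the expected cost of this coupling is the same for every $t$. So (7) gives $\|V-Y^s\|_*\le(1+\sigma)\varepsilon$. The wrapping patches contribute $\|Y^s-y^s\|_*=O(\sqrt{R/n})$. ∎

We next replace library weights by random patches with the true law. A *label* is a random patch $\Xi$, jointly distributed with $(Z,s)$, whose conditional law given $(Z,t)$ is $\nu$. Writing $I$ for mutual information, define

$$m_s(\Xi)=\mathbb E[\Xi\mid Z,s],\qquad x(\Xi)=\frac1d\sum_sP_s^Tm_s(\Xi),\qquad i(\Xi)=\frac1dI(s;\Xi\mid Z,t).$$

The counterpart of the objective (4) is

$$\Psi(\Xi)=i(\Xi)+Q(x(\Xi)),\qquad Q(x)=\frac\tau2\|x\|_*^2-\beta\langle y,Ax\rangle_*+\frac\beta{2g}\|Ax\|_*^2.$$

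Since $y^s$ is a function of $(Z,s)$, Lemmas 1(b) and 2 give

$$\langle y,Ax(\Xi)\rangle_*=\langle V,C_t\Xi\rangle_*+O(\delta) \tag{10}$$

for any joint realization of $V$ and $\Xi$.

**Lemma 3.** *There is a label $\hat\Xi$ such that $\|x(\hat\Xi)-\hat x\|_*\le\varepsilon$ and, for every label $\Xi$,*

$$\Psi(\hat\Xi)\le\Psi(\Xi)+O((1+\beta)\varepsilon).$$

*Proof.* By (7), there is a coupling of a uniform index $j$ with a patch $\Xi_0\sim\nu$ such that $\|\xi_j-\Xi_0\|_*\le\varepsilon$. If $w$ is a balanced array depending on $Z$, and $j$ is drawn from its row $s$, then (5) says that $j$ is uniform given $(Z,t)$. Consequently

$$N^{-1}\mathbb EK(w)=d^{-1}I(s;j\mid Z,t).$$

Let $\hat w$ be the balanced array that minimizes $K(w)+\frac\tau2\|S(w)\|^2+f(S(w))$. It is unique and continuous in $y$, and $S(\hat w)=\hat x$. Draw $j$ from row $s$ of $\hat w$, and then draw $\hat\Xi$ from $j$ using the fixed coupling. This gives a label. The data processing inequality and Lemma 1(a) yield

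$$i(\hat\Xi)\le N^{-1}\mathbb EK(\hat w),\qquad\|x(\hat\Xi)-\hat x\|_*\le\varepsilon.$$

Conversely, given a label $\Xi$, draw $j$ from $\Xi$ using the same coupling, and put $w_{sj}=\mathbb P(j\mid Z,s)$. This array is balanced, and the same two inequalities yield

$$N^{-1}\mathbb EK(w)\le i(\Xi),\qquad\|S(w)-x(\Xi)\|_*\le\varepsilon.$$

For every realization of $Z$, the array $\hat w$ is at least as good as $w$. Taking expectations gives

$$N^{-1}\mathbb EK(\hat w)+Q(\hat x)\le N^{-1}\mathbb EK(w)+Q(S(w)).$$

The claim follows because $Q$ is $O(1+\beta)$-Lipschitz in $\|\cdot\|_*$ on images with values in $[0,1]$. ∎

The next lemma reduces optimality to two properties. The label must be coupled to the data nearly as the true patch is, and its image must not have much more energy than $\bar x$.

**Lemma 4.** *Let $\Xi$ be a label. Suppose that, given $t$, the pair $(\Xi,V^\circ)$ has the law of $(X^t,Y^t)$. Then*

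$$\|x(\Xi)-\bar x\|_*^2\le\big(\|x(\Xi)\|_*^2-e\big)+4\alpha+2\Lambda\|V-V^\circ\|_*+O(\Lambda\varepsilon).$$

*Proof.* Since $\bar x$ is a function of $Z$, we have $\langle x(\Xi),\bar x\rangle_*=\langle\Xi,P_s\bar x\rangle_*$. Treating the wrapping patches separately gives

$$\|P_s\bar x-D_t(y^s)\|_*^2\le\alpha^2+2R/n.$$

Lemma 2 gives $\|D_t(y^s)-D_t(V^\circ)\|_*\le\Lambda\|V-V^\circ\|_*+O(\Lambda\varepsilon)$. Finally,

$$\langle\Xi,D_t(V^\circ)\rangle_*=\langle X^t,D_t(Y^t)\rangle_*=\langle\bar x^t,D_t(Y^t)\rangle_*\ge e-\alpha.$$

Since $\|\Xi\|_*\le1$, these estimates combine to give

$$\langle x(\Xi),\bar x\rangle_*\ge e-2\alpha-\Lambda\|V-V^\circ\|_*-O(\Lambda\varepsilon).$$

Now expand $\|x(\Xi)-\bar x\|_*^2$ and use $\|\bar x\|_*^2=e$. ∎

**Proof of Theorem 2.** Put $\tilde x=x(\hat\Xi)$. All images involved take values in $[0,1]$, so $\mathcal E\le1$ and $\mathcal E\le\|\tilde x-\bar x\|_*^2+2\varepsilon$. Realize $V$ and $\hat\Xi$ as conditionally independent given $(Z,s)$.

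*Part (i).* We may assume that $\beta\delta\le\tau$, since otherwise the bound is trivial. In particular, $\delta\le1/\beta$. Up to a constant that does not depend on $\Xi$,

$$\Psi(\Xi)=i(\Xi)+\frac\tau2\|x(\Xi)\|_*^2+\frac\beta2\|y-Ax(\Xi)\|_*^2.$$

We compare $\hat\Xi$ with two other labels.

First, let $[\cdot]$ round each entry down to a multiple of $\beta^{-1/2}$. Draw $\Xi'$ from $\nu$ conditioned on $[C_t\Xi']=[V]$. This is a label by Lemma 2. The vector $V$ has at most $d$ entries, all in $[-1,1]$, so data processing gives $i(\Xi')\le\log(2\sqrt\beta+2)$. By Lemmas 1(c) and 2,

$$\|y-Ax(\Xi')\|_*\le\|y^s-C_t\Xi'\|_*+O(\delta)\le\beta^{-1/2}+O(\delta).$$

Lemma 3 therefore implies $\|y-A\tilde x\|_*^2=O(\beta^{-1}\log\beta)$.

Set $V^\circ=C_t\hat\Xi$, which satisfies the hypothesis of Lemma 4. By Lemmas 1(b) and 2, $\|V^\circ\|_*^2=\|V\|_*^2=\|y\|_*^2+O(\delta)$. Together with (10), this gives

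$$\|V-V^\circ\|_*^2=2\langle y,y-A\tilde x\rangle_*+O(\delta)=O\big((\beta^{-1}\log\beta)^{1/2}\big). \tag{11}$$

Second, draw $\Xi''$ from $\nu$ conditioned on $C_t\Xi''=C_t\hat\Xi$. This is again a label, and $i(\Xi'')\le i(\hat\Xi)$ by data processing. We have $C_tm_s(\Xi'')=C_tm_s(\hat\Xi)$, so Lemma 1(c), applied to the difference of these means, gives $\|Ax(\Xi'')-A\tilde x\|_*=O(\delta)$.

Also $m_s(\Xi'')=\mathbb E[M_t(V^\circ)\mid Z,s]$. Hence $\|x(\Xi'')\|_*^2\le e$ by (9) and Lemma 1(a). Lemma 3 now gives

$$\frac\tau2\big(\|\tilde x\|_*^2-e\big)\le O(\beta\delta). \tag{12}$$

Substituting (11) and (12) in Lemma 4 proves (i).

*Part (ii).* We may assume that $\delta+1/g\le\tau$. Define

$$i_0=d^{-1}I(X^t;Y^t\mid t),\qquad q=\langle Y^t,C_tX^t\rangle_*.$$

Draw $\Xi'$ from the conditional law of $X^t$ given $Y^t=V$. Given $(Z,t)$, the pair $(\Xi',V)$ then has the law of $(X^t,Y^t)$, and $s\to V\to\Xi'$ is a Markov chain. So $\Xi'$ is a label with $i(\Xi')\le i_0$.

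Moreover, $m_s(\Xi')=\mathbb E[M_t(V)\mid Z,s]$, so $\|x(\Xi')\|_*^2\le e$. Using (10),

$$\Psi(\Xi')\le i_0-\beta q+\frac\tau2e+O(\delta+1/g). \tag{13}$$

To bound $\Psi(\hat\Xi)$ from below, define

$$\Delta=\frac1d\,\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(V\mid\hat\Xi,Z,t)\,\Big\|\,\mathcal N(C_t\hat\Xi,\sigma^2\mathrm{Id})\Big)\ge0.$$

Let $p_t$ be the density of $Y^t$, and let $\varphi_t$ be the density of its noise. Since $V$ has density $p_t$ given $(Z,t)$,

$$d\,\Delta=I(V;\hat\Xi\mid Z,t)+\mathbb E\log p_t(V)-\mathbb E\log\varphi_t(V-C_t\hat\Xi).$$

All terms are finite. Indeed, the mutual information is at most $d\,i(\hat\Xi)\le\log N$ by data processing, and $|\log p_t|$ grows at most quadratically.

The same expression vanishes for the true pair $(X^t,Y^t)$. Given $t$, that pair has the same marginals as $(\hat\Xi,V)$. When we subtract the two expressions, only the mutual informations and the cross terms in $\log\varphi_t$ remain. Since $\beta=\sigma^{-2}$, we obtain

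$$\Delta\le i(\hat\Xi)-i_0-\beta\big(\langle V,C_t\hat\Xi\rangle_*-q\big).$$

By (10), it follows that

$$\Psi(\hat\Xi)\ge\Delta+i_0-\beta q+\frac\tau2\|\tilde x\|_*^2-O(\delta).$$

Comparing this with (13) through Lemma 3 gives

$$\Delta+\frac\tau2\big(\|\tilde x\|_*^2-e\big)\le O(\delta+1/g).$$

Since $\Delta\ge0$, we have $\|\tilde x\|_*^2-e\le O((\delta+1/g)/\tau)$. Since $e\le1$, we also have $\Delta=O(\tau)$.

Apply Proposition 1(a) conditionally on $(\hat\Xi,Z,t)$. This produces $V^\circ$ with conditional law $\mathcal N(C_t\hat\Xi,\sigma^2\mathrm{Id})$ and

$$\|V-V^\circ\|_*^2\le2\sigma^2\Delta=O(\tau).$$

Given $t$, the pair $(\hat\Xi,V^\circ)$ has the law of $(X^t,Y^t)$, so Lemma 4 proves (ii). ∎

**Lemma 5.** *Let $X$ be stationary and totally ergodic.*

*(a) For fixed $R$, the terms of (7) tend to zero as described in Section III-B.*

*(b) For every sensor and every $\alpha_0>0$, there is $\Lambda$ such that, for all sufficiently large multiples $R$ of $L$, some $\Lambda$-Lipschitz maps $D_t$ have $\alpha\le\alpha_0$.*

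*Proof.* By Proposition 1(b), $(X,G)$ is ergodic under $R\mathbb Z^2$. Apply the ergodic theorem to the squared norm and to a countable convergence-determining family of test functions. Proposition 1(c) then gives $W_2(\pi_n,\nu\otimes\gamma)\to0$ almost surely.

The squared distance is at most twice the sum of the two second moments, and this sum converges in $L^1$. The squared distances are therefore uniformly integrable, and their expectation tends to zero. The same argument, or the strong law of large numbers, gives $W_2(\nu_J,\nu)\to0$ almost surely. This proves (a).

For (b), fix $u\in\{0,\dots,L-1\}^2$. By martingale convergence and the density of Lipschitz functions in $L^2$, $\bar x_u$ is within $\alpha_0/2$ in $L^2$ of a $[0,1]$-valued Lipschitz function of finitely many measurements. Choose a common Lipschitz constant $\Lambda_0\ge1$ for these $L^2$ functions. Choose $r$ so that each uses only measurements within sup-norm distance $r$ of its pixel. Extend the functions to all pixels by $L\mathbb Z^2$-periodicity.

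Let $D_t$ apply these functions at pixels at least $r+\ell$ from the border of the patch, and let it return zero elsewhere. Each measurement is used by at most $(2r+1)^2$ pixels, so we may take $\Lambda=(2r+1)\Lambda_0$. Finally, $\alpha^2\le\alpha_0^2/4+4(r+\ell)/R$. ∎

**Proof of Theorem 1.** Fix a sensor and $\alpha_0>0$, and take $\Lambda$ from Lemma 5(b). For large $k$, Theorem 2 applies with $\alpha\le\alpha_0$ and $\delta\le(\ell+1)/R$.

If $\sigma=0$, then $\beta\to\infty$ and $\beta\delta/\tau\le(\ell+1)R^{-1/3}$. If $\sigma>0$, then $\tau\to0$ and $(\delta+1/g)/\tau\le(\ell+2)R^{-2/3}$. In both cases $\limsup_k\mathcal E\le4\alpha_0$, and $\alpha_0$ was arbitrary. ∎

**Proof of Theorem 3.** The operator $H^{-1}-\mathrm{Id}$ is maximal monotone [20], and (3) reads $\beta(y-x/g)\in(H^{-1}-\mathrm{Id})(x)$. Thus $\hat x(y)$ is a resolvent evaluated at $gy$. In particular, it exists, is unique, and is $g$-Lipschitz in $y$.

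The posterior mean is $\bar x_u=\psi(y_u-\frac12)$, where $\psi(r)=1/(1+\exp(-r/\sigma^2))$. Since $\psi'(0)=1/(4\sigma^2)>g$, there are $\lambda>g$ and $r_0>0$ with $|\psi(r)-\psi(-r)|\ge2\lambda|r|$ for $|r|\le r_0$.

Form $y'$ by replacing $y_u$ with $1-y_u$ wherever $|y_u-\frac12|\le r_0$. By symmetry, $y'$ has the same law as $y$. The triangle inequality gives

$$\lambda\|y-y'\|_*\le\|\bar x(y)-\bar x(y')\|_*\le2\sqrt{\mathcal E}+g\|y-y'\|_*.$$

The quantity $\|y-y'\|_*$ is positive and does not depend on $n$, which proves the claim. ∎

**Proof of Theorem 4.** Let $\theta=2\pi/(3L)$ and $\hat a_k=L^{-1}\sum_{v=0}^{L-1}\mathrm e^{\mathrm ik\theta v}$. When $3\nmid k$, we have $|\hat a_k|\ge3\sqrt3/(2\pi|k|)$. Define

$$\chi(u)=\frac18\,\mathrm{Re}\Big[\frac{\mathrm e^{\mathrm i\theta u_1}}{\hat a_1}-\frac38\,\frac{\mathrm e^{-2\mathrm i\theta u_1}}{\hat a_{-2}}-\frac38\,\frac{\mathrm e^{4\mathrm i\theta u_1}}{\hat a_4}\Big].$$

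The bound on $|\hat a_k|$ gives $|\chi|<\frac12$. Write $(T_px)(u)=x(u_1+p,u_2)$ and $\chi_p=T_p\chi$. The specimen is $X=\frac12+\chi_p$, with $p$ uniform modulo $3L$. It is stationary and ergodic.

On the LR grid we have $\mathrm e^{3\mathrm i\theta u_1}=1$, so

$$A\chi_p=\rho_pc_p,\qquad c_p(u)=\cos\theta(u_1+p),\qquad\rho_p=\tfrac18\big(1-\tfrac34\cos3\theta p\big)\ge\tfrac1{32}. \tag{14}$$

The data therefore determine $p$, and the Bayes risk is zero.

*Part (i).* For an image $x$, define

$$\Gamma_x(p)=\frac2M\sum_u(AT_px)_u\,\mathrm e^{-\mathrm i\theta u_1},\qquad b(x)=\frac1{3L}\sum_{p=0}^{3L-1}\mathrm e^{-\mathrm i\theta p}\,\Gamma_x(p).$$

Both are linear in $x$. By Bessel's and Jensen's inequalities, both are bounded in modulus by $\sqrt{2/N}\,\|x\|$. Also,

$$\Gamma_x(p+L)=\mathrm e^{2\pi\mathrm i/3}\,\Gamma_x(p). \tag{15}$$

We claim that

$$|b(\hat x)|\le2|\Gamma_{\hat x}(0)|. \tag{16}$$

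The least-norm minimizer is the limit of the minimizers for $h+\eta\|\cdot\|^2$ as $\eta\downarrow0$ [20]. So it suffices to prove (16) for strictly convex $h$.

In that case $\hat x$ is unique and inherits the invariance of the data under the shifts $(3L,0)$ and $(0,L)$. The residual $z=\beta(y-A\hat x/g)$ therefore has the form $z_0+\mathrm{Re}(\zeta\mathrm e^{\mathrm i\theta u_1})$, with constants $z_0\in\mathbb R$ and $\zeta\in\mathbb C$.

Since $A^Tz\in\partial h(\hat x)$ and $h(T_p\hat x)=h(\hat x)$, we have $\langle z,AT_p\hat x-A\hat x\rangle\le0$, with strict inequality unless $T_p\hat x=\hat x$. Shifts preserve the mean, so $z_0$ does not contribute. Thus $\phi(p)=\mathrm{Re}(\bar\zeta\,\Gamma_{\hat x}(p))$ is maximal at $p=0$.

If $\zeta=0$, then $T_p\hat x=\hat x$ for all $p$, so $b(\hat x)=0$. Otherwise, consider the nonnegative function $\phi(0)-\phi(p)$. By (15), its mean is $\phi(0)$, and its mean against $\mathrm e^{-\mathrm i\theta p}$ is $-\bar\zeta\,b(\hat x)/2$. Hence

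$$|\zeta|\,|b(\hat x)|/2\le\phi(0)\le|\zeta|\,|\Gamma_{\hat x}(0)|,$$

which proves (16).

With probability $1/L$, the shift of the specimen is a multiple of $L$. In that event, (14) gives $|b(X)|=\frac18$ and $|\Gamma_X(0)|=\frac1{32}$. With $r=\|\hat x-X\|/\sqrt N$, inequality (16) implies

$$\tfrac18-\sqrt2\,r\le2\big(\tfrac1{32}+\sqrt2\,r\big).$$

So $r^2\ge1/4608$, which proves (i).

*Part (ii).* We use the convex shift-invariant atomic prior [24]

$$h(x)=\min\Big\{\sum_p\lambda_p:\ x=\tfrac12+\sum_p\lambda_p\chi_p,\ \lambda\ge0\Big\}.$$

By linear programming duality, $\beta B(y-Ax)\in\partial h(x)$ holds exactly when $x$ has such a representation with $\beta\langle B(y-Ax),\chi_p\rangle\le1$ for all $p$, and with equality wherever $\lambda_p>0$. The filter $\Pi$ keeps only the first term of $\chi_p$, so

$$\langle Bz,\chi_p\rangle=\langle z,A\Pi\chi_p\rangle=\langle z,c_p\rangle/8.$$

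Let $p_0$ be the true shift, and put $\mu_p=\rho_p\lambda_p$. By (14), the residual is $z=y-Ax=\rho_{p_0}c_{p_0}-\sum_p\mu_pc_p$. The equilibrium conditions become $\beta\langle z,c_p\rangle\le8$, with equality wherever $\mu_p>0$. These are the optimality conditions of

$$\min_{\mu\ge0}\ 8\sum_p\mu_p+\frac\beta2\Big\|\rho_{p_0}c_{p_0}-\sum_p\mu_pc_p\Big\|^2.$$

By strict convexity of the squared norm, all minimizers have the same residual. Since $\langle c_p,c_{p_0}\rangle=\frac M2\cos\theta(p-p_0)$, one minimizer has $\mu_{p_0}=\rho_{p_0}-16/(\beta M)>0$ and all other entries zero. Its residual makes the inequality strict for every $p\ne p_0$, so it is the only minimizer.

The unique equilibrium is therefore

$$x=\frac12+\Big(1-\frac{16}{\beta M\rho_{p_0}}\Big)\chi_{p_0}.$$

The error bound follows from $\rho_{p_0}\ge\frac1{32}$ and $|\chi|<\frac12$. ∎
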